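# HOW FAR MEDIAN POLISH CAN BE FROM LEAST ABSOLUTE VALUE

Claude

*Autonomous unpublished manuscript*

The residuals left by Tukey's median polish may have a larger $L_1$-norm than those of the best additive fit, and we ask by what factor. For the complete $m\times n$ layout with the same number $K$ of observations in each cell, the worst factor is found exactly, for all $m,n\ge2$ and $K\ge1$, both for arbitrary medians and for mid-medians. Kemperman's 'safe' pairs are those with $K=1$ and factor 1. Our formula confirms his list for mid-medians except for the pair $(4,5)$, which is not safe. For $d$-way tables with one observation per cell, fitted by main effects, the worst factor is determined for every shape, up to constants depending only on $d$. For mid-median polish of an $n\times n\times n$ table, it has order $n^2$ if $n$ is even and order $n/\langle n/\sqrt2\rangle$ if $n$ is odd, where $\langle\cdot\rangle$ is the distance to the nearest integer. Among such tables with $d\ge3$ and all sides at least 2, only $2\times2\times2$ is safe for mid-median polish.

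**1. Introduction.** The median polish of Tukey (1977) fits an additive model to a table by repeatedly subtracting medians from its rows and columns. Following Kemperman (1984), call a table an EMP (endproduct of median polish) if all its rows and columns have 0 as a median. Call it an EMMP if they all have 0 as their mid-median, that is, as the midpoint of the interval of medians.

Such an endproduct need not have the least possible $L_1$-norm. Kemperman calls a size $(m,n)$ *safe* if it always does. His Theorem 6, which concerns one observation per cell, states that no size is safe for median polish. It also states that the sizes with $2\le m\le n$ which are safe for mid-median polish are $(2,n)$, $(3,4)$, $(4,4)$, $(4,5)$ and $(4,6)$.

This is the closest earlier result. Siegel (1983) studied polishing with the low median, and Fink (1988) supplemented the polish so that it reaches an $L_1$-optimum. Light, McCabe, Phillips and Cheney (1982) considered the analogous procedure for functions of two variables. We know of no earlier determination of how much can be lost at an unsafe size.

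Let $\rho$ be the worst ratio of the norm of an EMP to the least attainable norm, and let $\rho^*$ be the same ratio for an EMMP. Safety means that the ratio is 1. Theorems 2 and 3 give $\rho$ and $\rho^*$ exactly for all two-way layouts with equally many observations in each cell. For instance, with one observation per cell, $m\ge3$ fixed and $n\to\infty$, the ratio $\rho^*$ tends to $m-1$ if $m$ is odd and to $m/2$ if $m$ is even.

The formula gives $\rho^*=3/2$ for the size $(4,5)$, so that one entry of Kemperman's list has to be removed. This can be checked by hand. Let

$$\mathbf Z=\begin{pmatrix}1&2&0&0&0\\1&0&2&0&0\\-1&0&0&-2&0\\-1&0&0&0&-2\end{pmatrix},\qquad
\mathbf F=\begin{pmatrix}1&2&2&0&0\\1&2&2&0&0\\-1&0&0&-2&-2\\-1&0&0&-2&-2\end{pmatrix}.$$

Then $\mathbf Z$ is an EMMP of norm 12, $\mathbf F$ is additive, and $\mathbf Z-\mathbf F$ has norm 8. Kemperman omitted the details for $(4,5)$ and deduced the case $(3,4)$ from it. Our proof does not use his theorem, and it shows that $(3,4)$ is nevertheless safe.

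Sections 3 to 5 treat two-way layouts. In Sections 6 and 7 we determine the order of magnitude of $\rho$ and $\rho^*$ for $d$-way tables. It depends on how well certain algebraic numbers are approximated by fractions whose denominators are the sides of the table. Section 8 lists the safe layouts.

**2. Stating the Problem.** We consider two kinds of layout.

The *two-way layout* $(m,n,K)$, with $m,n\ge2$ and $K\ge1$, has $K$ entries in each cell $(i,j)$. Its *layers* are its $m$ rows and $n$ columns. An array is *additive* if all its entries in cell $(i,j)$ equal $\alpha_i+\beta_j$.

The *$d$-way table* $n_1\times\dots\times n_d$, with $d\ge2$ and all $n_t\ge2$, has one entry at each point $x=(x_1,\dots,x_d)$. Its layers in direction $t$ are the sets $\{x:x_t=i\}$, and its additive arrays have the form $\sum_t\alpha_t(x_t)$.

In either case, $\|\mathbf Z\|$ is the sum of the absolute values of the entries, and

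$$\operatorname{opt}(\mathbf Z)=\min\{\|\mathbf Z-\mathbf F\|:\mathbf F\text{ additive}\}.$$

An EMP has 0 as a median of every layer, and an EMMP has 0 as the mid-median of every layer. We let $\rho$ be the least $\lambda\ge1$ such that

$$\|\mathbf Z\|\le\lambda\operatorname{opt}(\mathbf Z)\tag{2.1}$$

for all EMP's of the layout, with $\rho=\infty$ if there is none. The number $\rho^*\le\rho$ is defined in the same way from the EMMP's. Polishing does not change $\operatorname{opt}(\mathbf Z)$, and a polish started at an endproduct may stay there. Thus $\rho$ and $\rho^*$ are the best guarantees that hold for the endproducts of all data.

Call a layer *balanced* if half of its entries are positive and half are negative. Call it *slack* if fewer than half are positive and fewer than half are negative. We shall use three elementary facts.

(a) A layer has 0 as a median if and only if at most half of its entries are positive and at most half are negative.

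(b) A layer is slack if and only if 0 is its only median.

(c) Each layer of an EMMP is balanced or slack. Indeed, its interval of medians is $[-s,s]$, and the layer is balanced if $s>0$ and slack if $s=0$.

**3. Sign Patterns and Cuts.** Until the end of Section 5 the layout is $(m,n,K)$. A *cut* consists of a set $A$ of rows and a set $B$ of columns. Write

$$a=|A|,\quad a'=m-a,\quad b=|B|,\quad b'=n-b,\quad G=A\times B,\quad H=A^c\times B^c.$$

Given $\mathbf Z$, a *hit* is a positive entry in $G$ or a negative entry in $H$. Every other entry in $G\cup H$ is a *miss*. Let $h$ and $c$ be the numbers of hits and misses, and put

$$N=h+c=K(ab+a'b').$$

The *reflection* $(\mathbf Z,A,B)\to(-\mathbf Z,A^c,B^c)$ preserves hits and misses.

The case $\lambda=1$ of the next result is the sufficiency part of Theorems 5 and 8 in Kemperman (1984), for our layouts. The proof is the usual integration over level sets.

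THEOREM 1. *Let $\lambda\ge1$. If $h\le\lambda c$, or equivalently $N\le(\lambda+1)c$, for every cut, then (2.1) holds.*

*Proof.* Write an additive array as $F_{ij}=\alpha_i-\beta_j$. For real $s$, take the cut $A=\{i:\alpha_i>s\}$, $B=\{j:\beta_j\le s\}$. Cell $(i,j)$ lies in $G$ when $\beta_j\le s<\alpha_i$, and in $H$ when $\alpha_i\le s<\beta_j$. Integrating $h\le\lambda c$ over $s$ gives

$$\sum_{zF>0}|F|\le\lambda\sum_{zF\le0}|F|,$$

where the sums run over entries. Now $|z|-\lambda|z-F|$ is at most $|F|$ if $zF>0$, and at most $-\lambda|F|$ if $zF\le0$. Summation yields $\|\mathbf Z\|\le\lambda\|\mathbf Z-\mathbf F\|$. □

LEMMA 1. *Let $u,v\ge0$ be integers. In a block of $a$ rows and $b$ columns one can mark entries, at most $u$ in each column and at most $v$ in each row, so that the number of unmarked entries is*

$$\max\{0,\ b(Ka-u),\ a(Kb-v)\}.$$

*Proof.* Assume $ab>0$. Join a source to each row with capacity $v$, each row to each column with capacity $K$, and each column to a sink with capacity $u$. Sending $\min(K,u/a,v/b)$ through every cell gives a flow of value $\min(Kab,bu,av)$, which is clearly maximal. A network with integer capacities has an integer maximal flow, see Ford and Fulkerson (1962). This flow tells how many entries to mark in each cell. □

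Given a cut and bounds $u,v$, mark both $G$ and $H$ as in Lemma 1. The *standard array* has $+1$ at the marks of $G$, $-1$ at the marks of $H$, and 0 elsewhere. Block arrays of this kind were already used by Kemperman. The standard array has at most $u$ nonzero entries per column and at most $v$ per row. Its norm is $N-c$, and its distance from the additive array $1_A(i)+1_B(j)-1$ is $c$. Hence $\rho+1\ge N/c$ if it is an EMP, and $\rho^*+1\ge N/c$ if it is an EMMP.

Now let $0\le u\le Km/2$ and $0\le v\le Kn/2$. Put

$$a_0=\lfloor(m-1)/2\rfloor,\quad a_1=m-a_0,\quad e_1=Ka_1-u,$$
$$b_0=\lfloor(n-1)/2\rfloor,\quad b_1=n-b_0,\quad e_2=Kb_1-v.$$

Both $e_1$ and $e_2$ are positive. For $n$ odd, define

$$R_1=\frac{K(a_0b_0+a_1b_1)}{\max(b_1e_1,\ a_1e_2)},\qquad R_2=\frac{K(a_0b_1+a_1b_0)}{b_0e_1+a_0e_2}.$$

LEMMA 2. *Let $n$ be odd. Suppose that a cut has $a\ne m/2$, at most $u$ hits in each column, and at most $v$ hits in each row. Then*

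$$N\le\max(2,R_1,R_2)\,c.$$

*If $Ka_0\le u$ and $Kb_0\le v$, then the standard array with $a=a_0$, $b=b_0$ has $N/c=R_1$.*

*Proof.* By reflection, assume $a\le a_0$. First let $b\le b_0$. Counting the misses of $H$ by columns gives $c\ge b'(Ka'-u)$, so that

$$\frac Nc\le\frac{Ka'}{Ka'-u}+\frac{Ka}{Ka'-u}\cdot\frac b{b'}.$$

The right side is nondecreasing in $a$ and in $b$. It is therefore at most $K(a_0b_0+a_1b_1)/(b_1e_1)$. Counting by rows gives the same bound with denominator $a_1e_2$. Thus $N/c\le R_1$.

Otherwise $b'\le b_0$. Counting $G$ by rows and $H$ by columns gives

$$c\ge\ell:=a(Kb-v)+b'(Ka'-u).$$

The function $\max(2,R_2)\ell-N$ is affine in each of $a$ and $b'$. It is nonnegative at $(a,b')=(a_0,b_0)$ by the definition of $R_2$. It is also nonnegative when $a=0$ or $b'=0$, since there $\ell\ge N/2$. Hence it is nonnegative on all of $[0,a_0]\times[0,b_0]$.

The last assertion follows from Lemma 1. □

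In particular, let $m\le n$ both be odd, and suppose $e_1=e_2=e\le K$. Then

$$R_1=\frac{K(mn+1)}{e(n+1)}>2,\qquad R_2=\frac{K(mn-1)}{e(m+n-2)}<R_1.\tag{3.1}$$

**4. Median Polish for a Two-Way Layout.** Up to transposition, the following cases cover all layouts.

THEOREM 2. *For the layout $(m,n,K)$,*

$$\rho+1=\begin{cases}\infty&\text{if $m$ and $n$ are even},\\[4pt]
\dfrac{Kn}{\lceil K/2\rceil}&\text{if $m$ is even and $n$ is odd},\\[10pt]
\dfrac{K(mn+1)}{\lceil K/2\rceil(n+1)}&\text{if $m\le n$ are both odd}.\end{cases}$$

*Proof.* If $m$ and $n$ are even, take $a=m/2$ and $b=n/2$. Then $1_A(i)+1_B(j)-1$ is a nonzero additive EMP.

Let $n=2q+1$, and put $u=\lfloor Km/2\rfloor$, $v=\lfloor Kn/2\rfloor$ and $e=\lceil K/2\rceil$. The standard arrays are EMP's. Every cut of an EMP has at most $u$ hits per column and at most $v$ per row. If $m\le n$ is odd, then $e_1=e_2=e$, and the result follows from Theorem 1, Lemma 2 and (3.1).

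Let $m=2p$, so that $e_1=K$ and $e_2=e$. The numbers

$$2,\qquad R_1\le\frac{K(pn+1)}{(p+1)e},\qquad R_2=\frac{K(pn-1)}{qK+(p-1)e}$$

are all at most $Kn/e$. This takes care of the cuts with $a\ne p$. If $a=p$, then $N=Kpn$. One of $G$, $H$ has at least $q+1$ columns, and so has at least $e$ misses in each of its $p$ rows. Again $N/c\le Kn/e$. The standard array with $a=p$, $b=q$ attains this bound. □

**5. Mid-Median Polish for a Two-Way Layout.** Put

$$\kappa=\lfloor K/2\rfloor+1,\qquad u=\lceil Km/2\rceil-1,\qquad v=\lceil Kn/2\rceil-1.\tag{5.1}$$

A column is slack precisely when it has at most $u$ entries of each sign, and a row when it has at most $v$. In particular, the standard arrays are now EMMP's.

When $m=2p$ is even, we further put

$$P=Kp,\qquad q=\lfloor n/2\rfloor,\qquad w=q+1.$$

Let $e=1$ if $n$ is even and $e=\kappa$ if $n$ is odd. Write $\theta=P-pe\ge0$ and $W=w+\theta$, and define

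$$c^*=\begin{cases}2w-\left\lfloor\dfrac W{P+1}\right\rfloor-\left\lfloor\dfrac{W+1}{P+1}\right\rfloor&\text{if }w\ge pe,\\[10pt]q+pe&\text{if }w<pe.\end{cases}\tag{5.2}$$

Again the cases below cover all layouts, up to transposition.

THEOREM 3. *For the layout $(m,n,K)$, the number $\rho^*$ is as follows.*

(i) *If $m\le n$ are both odd, then*

$$\rho^*+1=\frac{K(mn+1)}{\kappa(n+1)}.$$

(ii) *If $m=2$ and $K=1$, then $\rho^*=1$.*

(iii) *If $m=2p$, $P\ge2$, and $n\ge m$ is even, then $\rho^*+1=Pn/c^*$.*

(iv) *If $m=2p$, $P\ge2$, and $n$ is odd, then*

$$\rho^*+1=\max\left\{\frac{Pn}{c^*},\ \frac{K(pn+1)}{\max\{(K+1)w,\ \kappa(p+1)\}}\right\}.$$

We need two lemmas. The first deals with the balanced layers, which do not obey the bounds $u$ and $v$. Let $\mathbf Z$ be an EMMP having a cut with $h>c$. A cut is *extremal* if it maximizes $(h-c)/N$, or equivalently minimizes $c/N$, among the cuts with $N>0$.

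LEMMA 3. *In an extremal cut, all balanced columns lie in $B$ if $a<a'$, and all lie in $B^c$ if $a>a'$. If $a=a'$, they can be moved between $B$ and $B^c$ without changing $h$ or $c$. Consequently, if $a\ne m/2$, then no column has more than $u$ hits. The corresponding statements hold for rows.*

*Proof.* A balanced column has no zeros, and its signs add up to 0. Let $y$ be the sum of its signs in the rows of $A$. Its contribution to $h-c$ is $y$, whether it lies in $B$ or in $B^c$. Its contribution to $N$ is $Ka$ in the first case and $Ka'$ in the second. Since $h-c>0$, a move that lowered $N$ would increase $(h-c)/N$. This proves the first two assertions.

If $a\ne m/2$, a balanced column therefore has at most $K\min(a,a')\le u$ hits. All other columns are slack. □

In cases (iii) and (iv), put

$$\Phi(s,t)=\max(w-t,\ Ps-\theta)+\max(w-s,\ Pt-\theta).$$

LEMMA 4. *In cases (iii) and (iv), the minimum of $\Phi$ over the integers $s,t$ with $s+t\ge2w-n$ is $c^*$. If $w\ge pe$, it is attained at a point with $s,t\le w$ and $\Phi(s,t)=2w-s-t$; in particular $c^*\le n$. If $w<pe$, then $n$ is odd and the minimum is attained at $(1,0)$.*

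*Proof.* Note that $2w-n$ is 1 for odd $n$ and 2 for even $n$. In case (iii), we have $w\ge p+1>pe$ and $W\ge P+1$.

Let $w<pe$, so that $n$ is odd. By symmetry we may assume $s\ge1$. Then

$$\Phi(s,t)\ge(Ps-\theta)+(w-s)\ge pe+q=\Phi(1,0).$$

Let $w\ge pe$, that is, $W\ge P$. Write $W=(P+1)s_0+r$ with $0\le r\le P$. Put $s_1=s_0$ if $r<P$ and $s_1=s_0+1$ if $r=P$. Then $c^*=2w-s_0-s_1$, and

$$c^*+2\theta=2Ps_0+\min(2r,\ 2P-1),$$
$$\Phi(s,t)+2\theta=\max(W-t,\ Ps)+\max(W-s,\ Pt).$$

Substitution gives $\Phi(s_1,s_0)=c^*$. This point is admissible, because $W\ge P$ gives $s_1\ge1$, while $s_0\ge1$ in case (iii). Also $s_1\le w$, since $W+1\le w+P\le(P+1)w$.

It remains to show that $\Phi\ge c^*$. If $s+t\le s_0+s_1$, this follows from $\Phi\ge2w-s-t$. Let $s+t>s_0+s_1$. If $r=P$, then

$$\Phi+2\theta\ge P(s+t)\ge2Ps_0+2P.$$

If $r<P$, we may assume $s\ge s_0+1$, and then

$$\Phi+2\theta\ge Ps+W-s\ge2Ps_0+P-1+r\ge2Ps_0+2r.\qquad\square$$

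*Proof of Theorem 3.* In case (ii), the columns of an EMMP have the form $(z_j,-z_j)$, and 0 is a median of the $z_j$. For $F_{ij}=\alpha_i+\beta_j$ we get

$$\|\mathbf Z-\mathbf F\|\ge\sum_j|2z_j-(\alpha_1-\alpha_2)|\ge\sum_j|2z_j|=\|\mathbf Z\|.$$

In the other cases, let $R$ be the asserted value of $\rho^*+1$. Then $R\ge2$. In case (i) this is clear. In cases (iii) and (iv) it follows from $c^*\le n$ if $w\ge pe$, and from $2c^*\le2q+2P\le Pn$ if $w<pe$. By Theorem 1, the upper bound will follow if $N\le Rc$ for an extremal cut of each EMMP that has a cut with $h>c$.

In case (i), Lemma 3 shows that Lemma 2 applies to an extremal cut, with $e_1=e_2=\kappa$. Both bounds follow from Lemma 2 and (3.1). We turn to cases (iii) and (iv).

*Extremal cuts with $a\ne p$.* By reflection, assume $a\le p-1$. By Lemma 3, each column has at most $u=P-1$ hits. Each column of $H$ therefore has at least two misses.

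In case (iii) we claim that $h\le(P-1)c$, so that $N/c\le P\le R$. If $b\le q$, this follows from $h\le(P-1)n$ and $c\ge2b'\ge n$. Let $b>q$. No row has more than $Kq$ hits, and so

$$h\le Kaq+(P-1)b',\qquad c\ge Ka(b-q)+2b'.$$

Since $P-1\ge\max(1,Ka)$, we obtain

$$(P-1)c-h\ge Ka(b-q)+Kab'-Kaq=0.$$

In case (iv), Lemmas 2 and 3 apply with $e_1=K+1$ and $e_2=\kappa$. Here $R_1$ is the second term in (iv). The numerator of $R_2$ is less than $Pn$. Since $P\ge2$ and $K\ge\kappa$, its denominator satisfies

$$q(K+1)+(p-1)\kappa\ge q+\max(w,p\kappa)=\Phi(1,0)\ge c^*.$$

Thus $N\le Rc$.

*Extremal cuts with $a=p$.* Now $N=Pn$, and we must show that $c\ge c^*$.

Suppose first that $n$ is even and some row is balanced. By reflection, let this row lie in $A$. Move all balanced columns into $B$. The cut remains extremal, so Lemma 3 for rows gives $b\le b'$.

Each column $j\in B^c$ is now slack. If it contains $y_j$ negative entries of the balanced row, it has at least $1+y_j$ misses in $H$. The remaining negative entries of that row are misses in $G$. Hence

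$$c\ge b'+Kn/2\ge n\ge c^*.$$

We may thus assume that $n$ is odd or that all rows are slack. In either event, every extremal cut has at most $v$ hits in each row. Call a column *perfect* if all its entries in $A$ are positive and all its entries in $A^c$ are negative. A column without a miss has $P$ entries of one sign, so it is balanced and therefore perfect.

Let $g$ and $g'$ be the numbers of imperfect columns in $B$ and in $B^c$. Let $c_G$ and $c_H$ be the numbers of misses in $G$ and in $H$. Then $c_G\ge g$ and $c_H\ge g'$. Moving a perfect column changes neither $c_G$ nor $c_H$, and keeps the cut extremal. Move them all into $B$, and afterwards all into $B^c$. Counting by rows gives

$$c_G\ge p(K(n-g')-v),\qquad c_H\ge p(K(n-g)-v).$$

Put $s=w-g'$ and $t=w-g$. Then $s+t\ge2w-n$. From $v=K(n-w+1)-e$ we have

$$p(K(n-g')-v)=Ps-\theta,\qquad p(K(n-g)-v)=Pt-\theta.\tag{5.3}$$

Therefore $c\ge\Phi(s,t)\ge c^*$.

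*Lower bounds.* The second term in (iv) is attained by a standard array, by Lemma 2. To attain $Pn/c^*$, take the minimizing point $(s,t)$ of Lemma 4, and put

$$g=w-t,\qquad g'=w-s,\qquad k=n-g-g'.$$

These numbers are nonnegative. We also have $v-Kk\ge0$. Indeed, if $w<pe$, then $k=0$. If $w\ge pe$, then $\Phi(s,t)=g+g'$. By (5.3) this forces $g\ge p(K(g+k)-v)$, that is, $p(v-Kk)\ge(P-1)g$.

Let $A$ consist of $p$ rows. Fill $k$ columns with $1/2$ in $A$ and $-1/2$ in $A^c$. (Columns with these signs occur in Kemperman's $4\times7$ and $4\times8$ examples.) Take the block formed by $A$ and $g$ further columns, and the block formed by $A^c$ and the last $g'$ columns. Mark both as in Lemma 1, with bounds $P-1$ and $v-Kk$. Put $+1$ at the marks of the first block, $-1$ at those of the second, and 0 in all remaining places.

The first $k$ columns have mid-median 0 and all other layers are slack, so this is an EMMP. By (5.3), the two blocks have $\Phi(s,t)=c^*$ unmarked entries, and the norm is $Pn-c^*$. Let $\beta_j$ be $-1/2$, $0$ and $-1$ on the three groups of columns. The distance from the additive array $1_A(i)+\beta_j$ is $c^*$. □

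COROLLARY 1. *Let $K=1$, $3\le m\le n$ and $w=\lfloor n/2\rfloor+1$. If $m=2p$, then*

$$\rho^*=\frac{pn}{2w-\lfloor w/(p+1)\rfloor-\lfloor(w+1)/(p+1)\rfloor}-1.$$

*If $m$ is odd, then*

$$\rho^*=\begin{cases}\dfrac{(m-1)n}{n+1}&\text{if $n$ is odd},\\[8pt]
\dfrac{m-1}2&\text{if }n=m+1,\\[8pt]
\min\left\{\dfrac{m(n-2)}{2m+2},\ \dfrac{(m-1)n}{n+2}\right\}&\text{if $n\ge m+3$ is even}.\end{cases}$$

*Proof.* Equal parities are covered by (i) and (iii). For $m$ even and $n$ odd, the second term of (iv) is $(pn+1)/(n+1)\le p\le pn/c^*$. For $m$ odd and $n$ even, transpose and use (iv). Then $c^*=(m+n-1)/2$, and the two terms are

$$\frac{mn}{m+n-1}\qquad\text{and}\qquad\frac{mn+2}{\max(2m+2,\ n+2)}.$$

The first is larger when $n=m+1$, and the second when $n\ge m+3$. □

*Example.* For $K=1$, the first values of $\rho^*$ are as follows.

| | $n=3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|
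| $m=3$ | 3/2 | 1 | 5/3 | 3/2 | 7/4 | 8/5 |
| $m=4$ | | 1 | 3/2 | 1 | 4/3 | 9/7 |
| $m=5$ | | | 10/3 | 2 | 7/2 | 5/2 |
| $m=6$ | | | | 2 | 5/2 | 2 |

**6. Sums of Independent Variables.** Under the uniform distribution on a $d$-way table, an additive array is a sum $F=X_1+\dots+X_d$ of independent random variables. A large ratio can occur only if some nonzero additive array is nearly an EMP. We first find all sums for which the median conditions hold exactly, and then prove a stability statement. Throughout, $Y_t=F-X_t$.

For integers $1\le k<j$, let $\pi_{jk}$ be the unique root $\pi\in(0,1)$ of

$$\Pr(\operatorname{Bin}(j-1,\pi)\ge k)=1/2.\tag{6.1}$$

The left side is a polynomial in $\pi$ with a positive derivative on $(0,1)$. Thus $\pi_{jk}$ is algebraic. It is the median of the beta distribution with parameters $k$ and $j-k$. For example,

$$\pi_{21}=1/2,\qquad\pi_{31}=1-1/\sqrt2,\qquad\pi_{32}=1/\sqrt2.$$

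Conditioning on one trial shows that

$$\Pr(\operatorname{Bin}(j,\pi_{jk})>k)<1/2,\qquad\Pr(\operatorname{Bin}(j,\pi_{jk})<k)<1/2.\tag{6.2}$$

Let $U_t$ $(t\in J)$ be independent $0$–$1$ variables with means $p_t$, and put $f_t=\Pr(\sum_{s\in J\setminus\{t\}}U_s\ge k)$. For distinct $r,t\in J$, conditioning on the other variables gives

$$f_t-f_r=(p_r-p_t)\Pr\Big(\sum_{s\in J\setminus\{r,t\}}U_s=k-1\Big).\tag{6.3}$$

LEMMA 5. *Let $X_1,\dots,X_d$ be bounded and independent, with $E|F|>0$. Suppose that 0 is a median of $x+Y_t$, for each $t$ and each $x$ in the support of $X_t$. Let $J$ index the nonconstant $X_t$, and put $j=|J|$. Then there are $\ell>0$, an integer $1\le k<j$, and independent $0$–$1$ variables $U_t$ $(t\in J)$ of mean $\pi_{jk}$, such that each $X_t-\ell U_t$ is constant and*

$$F=\ell\Big(\sum_{t\in J}U_t-k\Big).$$

*Proof.* The set $J$ is not empty, since a constant with median 0 vanishes. After scaling and relabelling, write $F=\sum_{t\in J}U_t-k$, where $k$ is real and $U_t$ is a translate of $X_t$. The support of $U_t$ has minimum 0 and maximum $\ell_t\in(0,1]$, and $\ell_1=1$.

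Both $k-1$ and $k$ are medians of $T=\sum_{t\in J\setminus\{1\}}U_t$. Hence

$$\Pr(T\le k-1)=\Pr(T\ge k)=1/2.\tag{6.4}$$

In particular $j\ge2$. The support of $T$ is the sum of the supports of its terms, and it avoids $(k-1,k)$. List the numbers $\ell_t$ $(t\in J\setminus\{1\})$ in any order. Their partial sums lie in this support, begin at $0\le k-1$, end at or above $k$, and increase by steps of at most 1. So one step leads exactly from $k-1$ to $k$.

Suppose some $\ell_r<1$, and list it last. The step just found is then an earlier one. Hence $k-1+\ell_r$ lies in the support of $T$, which is impossible. Thus all $\ell_t=1$, and $k$ is an integer with $1\le k\le j-1$.

Let $r\in J\setminus\{1\}$, and let $y$ be in the support of $U_r$. As $k-1\le j-2$, the point $k-1+y$ lies in the support of $T$, so $y\in\{0,1\}$. Any index in $J$ can now play the role of 1. Therefore all the $U_t$ are $0$–$1$ variables, and (6.4) gives $f_t=1/2$ for all $t\in J$. By (6.3) their means are equal, and by (6.1) they equal $\pi_{jk}$. □

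The point of the next lemma is that the error is linear in $\Delta$.

LEMMA 6. *Fix $d$. Consider a sequence of systems of independent variables $X_1,\dots,X_d$, each with finitely many values, and of numbers $\Delta\ge0$ tending to 0. Suppose that*

$$E|F|=1,\qquad E|F|\le E|Y_t+s|+\Delta\quad\text{for all $t$ and all real $s$.}\tag{6.5}$$

*Then there are a subsequence, a set $J\subset\{1,\dots,d\}$, an integer $1\le k<j=|J|$, and a constant $C>0$ with the following property. For each system of the subsequence and each $t\in J$, there is a real $\tau$ such that*

$$|\Pr(X_t>\tau)-\pi_{jk}|\le C\Delta,\qquad\min_sE|X_t-s|\ge1/C.\tag{6.6}$$

*Proof.* Adding constants with sum 0, we may assume $EX_t=0$ for $t\ge2$. Jensen's inequality, applied to $E(F\mid X_t)$, gives $E|X_t|\le2$. Hence $E|Y_t|\le3$. Put

$$\psi_t(x)=E|x+Y_t|-\min_sE|s+Y_t|.$$

This function is nonnegative, convex and 1-Lipschitz. It vanishes exactly when 0 is a median of $x+Y_t$. By (6.5), $E\psi_t(X_t)\le\Delta$.

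*Passage to a limit.* Since $\psi_t(x)\ge|x|-6$, we have $E(|X_t|-6)_+\to0$. So the $X_t$ are uniformly integrable, and along a subsequence they converge in distribution to bounded variables. Realizing them by their quantile functions on a product space, we get convergence in $L_1$. The functions $\psi_t$ then converge uniformly to the corresponding functions $\psi_t^\circ$ of the limit system. That system satisfies the hypotheses of Lemma 5, which supplies $J$ and $k$. The second inequality in (6.6) follows, far enough along the subsequence.

After a fixed change of scale and fixed translations, we may write $F=\sum_tX_t-k$. Here $X_t$ tends to a $0$–$1$ variable of mean $\pi_{jk}$ if $t\in J$, and to 0 otherwise. We still put $Y_t=F-X_t$, and $E\psi_t(X_t)=O(\Delta)$. All estimates below hold far enough along the subsequence. Let $\delta=1/(2d)$.

*Outlying values.* The zero set of $\psi_t^\circ$ is $[0,1]$ if $t\in J$. By (6.2), it is $\{0\}$ if $t\notin J$. At distance more than $\delta$ from this set, $\psi_t$ is bounded below by a positive constant. Hence

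$$\Pr(X_t\notin[-\delta,1+\delta])=O(\Delta)\quad(t\in J),\qquad\Pr(|X_t|>\delta)=O(\Delta)\quad(t\notin J).\tag{6.7}$$

*Intermediate values.* Let $t\in J$. The probability that $X_t$ is within $\delta/4$ of 0 is bounded away from zero, and so is the probability that it is within $\delta/4$ of 1. Each of these neighbourhoods thus contains a point where $\psi_t=O(\Delta)$. By convexity, $0\le\psi_t\le O(\Delta)$ on $[\delta/4,1-\delta/4]$. Its right derivative is therefore $O(\Delta)$ on $[\delta/2,1-\delta/2]$. That derivative is $2\Pr(Y_t\ge-x)-1$, so

$$\Pr(Y_t\ge-x)=1/2+O(\Delta)\qquad(\delta/2\le x\le1-\delta/2).\tag{6.8}$$

In particular, $\Pr(-1+\delta/2<Y_t<-\delta/2)=O(\Delta)$.

Given $r\in J$, choose $t\in J\setminus\{r\}$. The variable $Y_t-X_r$ is independent of $X_r$. Its limit is distributed as $\operatorname{Bin}(j-2,\pi_{jk})-k$, which has an atom at $-1$. So $\Pr(|Y_t-X_r+1|<\delta/2)$ is bounded away from zero. It follows that

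$$\Pr(\delta\le X_r\le1-\delta)=O(\Delta)\qquad(r\in J).\tag{6.9}$$

*Rounding.* For $t\in J$, let $U_t$ be the indicator of $X_t>1/2$, with mean $p_t\to\pi_{jk}$. By (6.7) and (6.9), outside an event of probability $O(\Delta)$ we have

$$\Big|Y_t-\Big(\sum_{s\in J\setminus\{t\}}U_s-k\Big)\Big|\le(d-1)\delta<1/2.$$

Thus (6.8), with $x=1/2$, gives $f_t=1/2+O(\Delta)$. The probability in (6.3) has a positive limit, so $p_r-p_t=O(\Delta)$ for $r,t\in J$. Consequently

$$\Pr(\operatorname{Bin}(j-1,p_t)\ge k)=1/2+O(\Delta).$$

Since $\pi_{jk}$ is a simple root of (6.1), we conclude that $p_t=\pi_{jk}+O(\Delta)$. □

**7. The Ratio for a $d$-Way Table.** Let $M=n_1\cdots n_d$, and let $\langle y\rangle$ be the distance from $y$ to the nearest integer. Define

$$\eta=\min_{J,k}\ \max_{t\in J}\frac{\langle n_t\pi_{jk}\rangle}{n_t},\qquad
\eta^*=\min_{J,k}\ \max_{t\in J}\left(\frac{\langle n_t\pi_{jk}\rangle}{n_t}+\frac{n_t}M\right).\tag{7.1}$$

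The minima run over $J\subset\{1,\dots,d\}$ and $1\le k<j=|J|$. Both numbers are at most 1.

THEOREM 4. *For each $d\ge2$ there is a constant $C_d$ such that every $d$-way table satisfies*

$$\frac1{C_d\,\eta}\le\rho\le\frac{C_d}\eta,\qquad\frac1{C_d\,\eta^*}\le\rho^*\le\frac{C_d}{\eta^*}.$$

*If $\eta=0$, the first assertion means that $\rho=\infty$.*

*Proof. Upper bounds.* Suppose that the bound for $\rho$ fails. Then there is a sequence of tables with $\eta>0$, and of EMP's $\mathbf Z\ne0$, such that $\operatorname{opt}(\mathbf Z)/(\eta\|\mathbf Z\|)\to0$. Let $F=\sum_tX_t$, with $X_t=\alpha_t(x_t)$, be a best additive approximation. Eventually $F\ne0$, and we scale so that $E|F|=1$. Then $\varepsilon=E|Z-F|$ satisfies $\varepsilon/\eta\to0$.

Each layer of $\mathbf Z$ has 0 as a median, so $E|Z|\le E|Z-X_t+s|$ for all $t$ and $s$. Hence (6.5) holds with $\Delta=2\varepsilon$. Since $\Pr(X_t>\tau)$ is a multiple of $1/n_t$, Lemma 6 gives, along a subsequence,

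$$\langle n_t\pi_{jk}\rangle/n_t\le2C\varepsilon\qquad(t\in J).\tag{7.2}$$

This contradicts $\varepsilon/\eta\to0$.

If the bound for $\rho^*$ fails, the same argument produces EMMP's with $\varepsilon/\eta^*\to0$ for which (6.6) and (7.2) hold. Let $t\in J$, and let $\mu$ be the mid-median of $Y_t$. On the layer $x_t=i$, the mid-median of $F$ is $\alpha_t(i)+\mu$, while that of $Z$ is 0. Mid-medians differ by at most the largest difference of corresponding entries. Hence

$$|\alpha_t(i)+\mu|\le\sum_{x_t=i}|Z(x)-F(x)|.$$

Summing over $i$ gives $n_tE|X_t+\mu|\le M\varepsilon$. By (6.6), $n_t/M\le C\varepsilon$. Together with (7.2), this yields $\eta^*\le3C\varepsilon$, again a contradiction.

*Lower bounds.* By (6.2), there is $\gamma>0$, depending only on $d$, such that both probabilities in (6.2) lie in $[\gamma,1/2-\gamma]$ whenever $1\le k<j\le d$. Let $\zeta$ denote $\eta$ or $\eta^*$, according to the bound being proved. Since $\rho\ge\rho^*\ge1$, we may assume $d\zeta\le\gamma/2$.

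Take $J$ and $k$ attaining the minimum in (7.1). For $t\in J$, choose a $0$–$1$ function $U_t$ of $x_t$ whose mean is within $\zeta$ of $\pi_{jk}$. Put $F=\sum_{t\in J}U_t-k$. The probability of any event defined by the $U_t$ is within $d\zeta$ of its value when all means equal $\pi_{jk}$. Hence $\|\mathbf F\|\ge\gamma M/2$, and all layers in directions $t\notin J$ are slack.

Consider a layer in a direction $t\in J$, with $L=M/n_t$ entries. Put $S=\sum_{s\in J\setminus\{t\}}U_s$. A positive entry requires $S\ge k$, and a negative entry requires $S\le k-1$. By (6.1), the number of entries of either sign exceeds $L/2$ by at most $d\zeta L$.

This excess, when positive, is a multiple of $1/2$. Replacing at most $2d\zeta L$ entries of each sign by zero therefore makes 0 a median of the layer. Replacing at most $d\zeta L+1$ entries of each sign makes the layer slack. Such replacements cannot spoil either property in another layer.

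We obtain an EMP $\mathbf Z$ when $\zeta=\eta$, and an EMMP when $\zeta=\eta^*$. In both cases at most $4d^2\zeta M$ entries have been changed; in the second we use $n_t\le\eta^*M$ for $t\in J$. Since $|F|\le d$, we have $\|\mathbf Z-\mathbf F\|\le4d^3\zeta M$.

If $\zeta=0$, then $\mathbf Z=\mathbf F\ne0$ and $\rho=\infty$. Otherwise any $\lambda\ge1$ satisfying (2.1) has $\|\mathbf F\|\le(\lambda+1)\|\mathbf Z-\mathbf F\|$. It follows that $\lambda\ge\gamma/(16d^3\zeta)$. □

We write $\asymp$ for equality up to positive factors depending only on $d$.

COROLLARY 2. *A $d$-way table has $\rho=\infty$ if and only if at least two of its sides are even. If all its sides equal $n$, then the following hold.*

(i) *For even $n$, $\rho^*\asymp n^{d-1}$.*

(ii) *For odd $n$ and $d=3$, $\rho=\rho^*\asymp n/\langle n/\sqrt2\rangle$.*

(iii) *For odd $n$ and every $\varepsilon>0$, $\rho=\rho^*\le C(d,\varepsilon)\,n^{2+\varepsilon}$. If $d\ge3$, then $\rho^*\ge n^2/C_d$ for infinitely many odd $n$.*

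*Proof.* Two even sides give $\eta=0$, since $\pi_{21}=1/2$. No $\pi_{jk}$ is a fraction with an odd denominator, for the left side of (6.1) would then be such a fraction too. Thus $\eta=0$ requires two even sides.

In (i), $\eta^*=n^{1-d}$. For odd $n$ all medians are unique, so $\rho=\rho^*$. The values of $\pi_{21}$, $\pi_{31}$ and $\pi_{32}$ give (ii).

For (iii), a rational $\pi_{jk}$ lies at distance at least a constant times $1/n$ from the fractions with odd denominator $n$. For an irrational one we use the theorem of Roth (1955): if $\pi$ is a real irrational algebraic number and $\varepsilon>0$, then $|\pi-a/n|\ge c(\pi,\varepsilon)n^{-2-\varepsilon}$ for all fractions $a/n$, with $c(\pi,\varepsilon)>0$.

Finally, $n^2-2a^2=\pm1$ has infinitely many solutions $n=3,7,17,41,\dots$, all odd. For these, $\eta\le|1/\sqrt2-a/n|\le n^{-2}$ when $d\ge3$. □

*Example.* In the $3\times3\times3$ table, let $U_t$ indicate that $x_t\le2$, and put $F=U_1+U_2+U_3-2$. Replace the single entry $-2$ by 0. The result is an EMMP of norm 14, at distance 2 from $\mathbf F$. Thus $\rho^*\ge7$, against $3/2$ for the $3\times3$ table.

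*Remark.* Lemma 6 rests on compactness, so the proof gives no numerical value for $C_d$.

**8. Safe Layouts.** A layout is safe for median polish if $\rho=1$, and safe for mid-median polish if $\rho^*=1$.

THEOREM 5. *None of the layouts of Section 2 is safe for median polish. Up to transposition, those safe for mid-median polish are exactly the following:*

(i) *the two-way layouts with $K=1$ and $(m,n)=(2,n)$, $(3,4)$, $(4,4)$ or $(4,6)$;*

(ii) *the two-way layouts with $K=2$ and $(m,n)=(2,2)$, $(2,3)$ or $(2,4)$;*

(iii) *among the $d$-way tables with $d\ge3$, the table $2\times2\times2$.*

*Proof. Two-way layouts.* We go through the cases of Theorem 3. Case (i) is never safe, and case (ii) always is. In the other two cases, $w<pe$ implies $P\ge3$ and $2c^*\le2q+2P<Pn$, so the layout is unsafe. If $w\ge pe$, then $c^*\le n$, and safety requires $P=2$ and $c^*=n$. This means that $(p,K)=(2,1)$ or $(1,2)$, and that

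$$\lfloor W/3\rfloor+\lfloor(W+1)/3\rfloor=2w-n.$$

For even $n$, the equation says that $W=3$ or $4$. It gives $n=4,6$ when $K=1$, and $n=2,4$ when $K=2$. For odd $n$, it says that $W=w=2$, so $n=3$. The second term of Theorem 3(iv) is then $7/4$ or $4/3$, which is less than 2. All these layouts are therefore safe.

*Tables with $d\ge3$, other than $2\times2\times2$.* Order the sides so that $K=n_3\cdots n_d\ge3$. Regard the table as a two-way layout with $K$ entries per cell, oriented as in Theorem 3. Take the standard array with $a=\lfloor m/2\rfloor$, $b=\lfloor n/2\rfloor$ and the bounds (5.1).

The blocks $G$ and $H$ each occupy at most $4/9$ of any layer in a direction $t\ge3$. Thus all layers are slack, and it suffices to check that $N>2c$. For $m,n$ odd, this is (3.1). For $m=2p$, we have $N=Pn$ with $P\ge3$. Lemma 1 gives $c=n$ if $n$ is even, and $c=q+\max(w,p\kappa)\le\max(n,q+P)$ if $n$ is odd. In both cases $2c<Pn$.

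*The table $2\times2\times2$.* Let $\mathbf Z$ be an EMMP on the vertices of the cube $\{-1,1\}^3$, whose faces are the layers. As in Theorem 4 of Kemperman (1984), it suffices to find $\omega$ with $|\omega|\le1$ which sums to zero on each face and equals $\operatorname{sgn}z$ wherever $z\ne0$. For then

$$\|\mathbf Z\|=\sum\omega\,(z-F)\le\|\mathbf Z-\mathbf F\|$$

for every additive $\mathbf F$. There are three cases.

First suppose that the ends of some edge have the same nonzero sign. Both faces through this edge are balanced. So the two neighbouring parallel edges have the opposite sign, and in turn the fourth parallel edge has the original sign. Take $\omega=\operatorname{sgn}z$.

Next suppose that there is no such edge, but that some face is balanced. Its signs then alternate. Each adjacent face is balanced or slack, so each edge of the opposite face carries two zeros or two opposite signs. The opposite face is thus zero or alternating. Again take $\omega=\operatorname{sgn}z$.

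Finally, suppose that all faces are slack. Two vertices of the same nonzero sign are then antipodal. If a positive and a negative vertex are antipodal, all other entries vanish, and we take $\omega=\pm x_1x_2x_3$. Otherwise there are two distinct antipodal pairs, one containing all positive entries and the other all negative entries. Take $\omega=1$ on the first pair, $\omega=-1$ on the second, and $\omega=0$ elsewhere.

*Median polish.* Theorem 2 gives $\rho>1$ for all two-way layouts. For $d\ge3$ we have $\rho\ge\rho^*>1$, except for $2\times2\times2$, where $\rho=\infty$ by Corollary 2. □
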